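\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Esq}{E_{\mathrm{sq}}}
\newcommand{\Ed}{E_{\to}}
\newcommand{\Eone}{E^{(1)}_{\to}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bfseries An Erd\H{o}s--Ko--Rado Law Governs the Quantum Memory\\ for Oblivious Updates of Linear MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entanglement among $k$ helpers halves the download with which a stale node updates its share of an $(n,k)$ MDS code (Dubey). That protocol assumes the entanglement sits at the right $k$ nodes, although it must be stored before anyone knows which node will go stale or who will help. We ask how much quantum memory lets one $n$-party state serve any such request. Let $L$ be the classical cost per helper and $\mu$ the number of qubits stored per node. Let $\kappa=k-1$ if the stale node loses its quantum memory and $\kappa=k$ if it keeps it. For linear codes and one-round, zero-error protocols with $k$ helpers, we prove that the bandwidth is at least $k\max\{L/2,\,L-\varphi\mu\}$, where $\varphi=1$ for $n\le2\kappa$ and $\varphi=\kappa/(n-1)$ for $n>2\kappa$. This bound is attained exactly on a grid of values of $\mu$, and within $4k^2\log_2(2n)$ for every $\mu$. For single-symbol updates, attaining it needs a condition on the code, which holds for two-symbol nodes and over large fields. The converse rests on a monogamy inequality: for $N\ge2\kappa$, the one-way distillable entanglement between one party and a random $\kappa$ of $N$ others is on average at most $\kappa/N$ times its squashed entanglement with all $N$. This inequality is sharp and implies the Erd\H{o}s--Ko--Rado theorem.
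\end{abstract}

\section{Introduction}
\label{sec:intro}

A storage node that misses a write returns with an outdated share. In the \emph{oblivious update} problem of Nakkiran, Shah, and Rashmi~\cite{nsr}, it must catch up although no node has recorded what changed. For a linear $(n,k)$ MDS code over $\Fq$ and a single changed symbol, it needs at least $k$ helpers, and each of $k$ helpers must send at least $2\log q$ bits. (Logarithms are to base two.)

Dubey~\cite{dubey} showed that, for nodes storing two symbols, one $q$-dimensional qudit per helper is enough when the helpers share a CSS code state. The protocol adapts the entanglement-assisted repair schemes of Hu, Nomeir, Aytekin, and Ulukus~\cite{hu1,hu2}. It is analyzed for a given helper set, with the state already in place. A storage system, however, does not know in advance which node will miss a write or which nodes will answer. Entanglement is monogamous, so it cannot simply be copied to every group that might need it. Storing a separate state for each helper set takes $\binom{n-1}{k-1}$ qudits per node. How much quantum memory is really needed?

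\textbf{Our contribution.} We find the tradeoff between quantum memory and bandwidth when one state must serve whichever request arrives. We treat single-symbol updates, whose classical cost per helper is $L=2\log q$, and unrestricted updates of nodes storing $\alpha$ symbols, for which $L=\alpha\log q$. The stale node's own quantum memory may be \emph{volatile} (lost while it is offline) or \emph{persistent}. A helper can then draw on entanglement with $\kappa$ partners, where $\kappa=k-1$ in the volatile model and $\kappa=k$ in the persistent model. Put
\begin{equation}\label{eq:phi}
\varphi=\begin{cases}1,& n\le2\kappa,\\ \kappa/(n-1),& n>2\kappa,\end{cases}
\qquad\qquad
\gamma_0(\mu)=k\max\{L/2,\ L-\varphi\mu\}.
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Fix a linear $(n,k)$ MDS code over $\Fq$ with $2\le k<n$ and per-node storage $\alpha\ge2$. Consider the one-round, zero-error schemes with $k$ helpers defined in Section~\ref{sec:problem}.
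\begin{enumerate}
\item[(a)] A scheme storing at most $\mu$ qubits per node on average has bandwidth at least $\gamma_0(\mu)$ on average over requests.
\item[(b)] Suppose that updates are unrestricted, or that they are single-symbol and the code has sketches (Definition~\ref{def:sketch}; this holds if $\alpha=2$ or $q>\alpha k(\alpha k-1)$). For every $\mu\ge0$, some scheme storing at most $\mu$ qubits at each node has bandwidth at most $\gamma_0(\mu)+4k^2\log(2n)$ on every request. The additive term can be dropped at the values of $\mu$ given in Theorem~\ref{thm:ach}(i).
\end{enumerate}
\end{theorem}

Consider single-symbol updates, under the hypothesis of~(b). If $n\le2\kappa$ and $q\ge n$, one qudit per node halves the bandwidth for any request. If $n>2\kappa$, halving needs the equivalent of $(n-1)/\kappa$ qudits, and this suffices when $q$ is a $\kappa$-th power. The requirement therefore doubles at $n=2\kappa+1$ and grows linearly afterwards.

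The converse uses an inequality that makes no reference to storage. Write $\Ed(A:B)$ for the entanglement distillable with classical communication from $A$ to $B$, and $\Esq$ for squashed entanglement. For a set $T$ of indices, $B_T$ denotes the joint system $\bigotimes_{j\in T}B_j$.

\begin{theorem}[Erd\H{o}s--Ko--Rado inequality for entanglement]\label{thm:ekr}
Let $\rho$ be a state of finite-dimensional systems $A,B_1,\dots,B_N$, and let $1\le\kappa\le N/2$. With indices modulo $N$,
\begin{equation}\label{eq:cyc}
\sum_{j=1}^{N}\Ed(A:B_{j+1}\cdots B_{j+\kappa})\le\kappa\,\Esq(A:B_1\cdots B_N).
\end{equation}
Consequently,
\begin{equation}\label{eq:ekr}
\sum_{|T|=\kappa}\Ed(A:B_T)\le\binom{N-1}{\kappa-1}\Esq(A:B_1\cdots B_N).
\end{equation}
Both hold with equality when $A$ is maximally entangled with $B_1$.
\end{theorem}

\textbf{Key insight.} A stored qudit can serve many sets of partners, but not two disjoint sets. If any two $\kappa$-sets of the other $n-1$ nodes intersect, one qudit can serve them all. Otherwise, the Erd\H{o}s--Ko--Rado theorem~\cite{ekr} says that an intersecting family contains at most a fraction $\kappa/(n-1)$ of these sets. This is exactly the fraction served by half of a Bell pair. Such counting is only a guide, since a general state does not split into qudits with one family each. Theorem~\ref{thm:ekr} shows that its conclusion holds for all states.

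\textbf{Related work.} The closest earlier converse is the monogamy of squashed entanglement~\cite{cw,kw}. Applied to disjoint sets, it bounds the average of $\Ed(A:B_T)$ by $\Esq/\lfloor N/\kappa\rfloor$. This gives~\eqref{eq:ekr} when $\kappa$ divides $N$, and otherwise loses a factor that can approach $3/2$. To our knowledge,~\eqref{eq:ekr} is new in the remaining cases. Monogamy has also been applied to heralded channels~\cite{gjl} and to dense coding~\cite{hp,prabhu}. Our proof borrows cyclic windows from Katona~\cite{katona}, and its comparison of windows of successive lengths was suggested by converses for symmetric index coding~\cite{mcj}.

The ingredients of our protocols are known. Stabilizer measurements compute sums in the two-sum protocol~\cite{sh} and the $N$-sum box~\cite{nsum}. Yao and Jafar study summation by a fixed set of senders under prescribed entanglement patterns, including pairwise ones~\cite{yj1}, and under erasures~\cite{yj2}. The state we use for $n\le2\kappa$ is the polynomial state of quantum secret sharing~\cite{cgl}. Khanian et al.~\cite{ess} use such states in \emph{entanglement sharing schemes}, which also place entanglement before its users are known; their main question is which access structures can be realized. Our contributions are Theorem~\ref{thm:ekr} and the resulting tradeoff.

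\textbf{Paper organization.} Sections~\ref{sec:problem} and~\ref{sec:classical} set up the model and the classical costs. Section~\ref{sec:example} works through a $(6,3)$ code. Section~\ref{sec:ach} proves Theorem~\ref{thm:main}(b), and Section~\ref{sec:conv} proves Theorems~\ref{thm:ekr} and~\ref{thm:main}(a). Section~\ref{sec:disc} gives consequences and extensions, and Section~\ref{sec:concl} lists open questions.

\section{Problem Formulation}
\label{sec:problem}

\subsection{Storage Code}

Let $q$ be a prime power, $2\le k<n$ and $\alpha\ge2$. The file is $\bm\in\Fq^{\alpha k}$, and node $i\in[n]$ stores $\Gamma_i\bm$ with $\Gamma_i\in\Fq^{\alpha\times\alpha k}$. The code is MDS: any $k$ of the matrices $\Gamma_i$ stack to an invertible matrix.

\subsection{Oblivious Update Problem}

The file changes to $\bm'=\bm+\be$, where $\be$ lies in a known set $\mathcal E$. For \emph{single-symbol} updates, $\mathcal E$ consists of the vectors of weight at most one, and we set $h=2$. For \emph{unrestricted} updates, $\mathcal E=\Fq^{\alpha k}$ and $h=\alpha$. In both cases $L=h\log q$.

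A \emph{request} is a pair $(s,H)$ with $s\in[n]$, $H\subseteq[n]\setminus\{s\}$ and $|H|=k$. The stale node $s$ knows $\Gamma_s\bm$ and must output $\Gamma_s\bm'$. Each helper $i\in H$ knows $\Gamma_i\bm'$. By the MDS property there are matrices $P_i$, depending on the request, such that
\begin{equation}\label{eq:sum}
\Gamma_s\bm'=\sum_{i\in H}P_i\,\Gamma_i\bm'.
\end{equation}

\subsection{Entanglement-Assisted Model}

\begin{definition}[Scheme]
Node $i$ has a finite-dimensional quantum register $Q_i$. A state $\rho$ of $Q_1\cdots Q_n$ is fixed independently of the file, the change and the request. A request $(s,H)$ is then announced and served as follows.
\begin{itemize}
\item Each helper $i\in H$ applies to $Q_i$ a channel that depends on $(s,H)$ and $\Gamma_i\bm'$. It sends the output $M_i$, of dimension $D_i=D_i(s,H)$, to node $s$.
\item Node $s$ performs a measurement that depends on $(s,H)$ and $\Gamma_s\bm$. In the volatile model it measures the systems $M_i$. In the persistent model it measures them together with $Q_s$.
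\end{itemize}
The other nodes do nothing. The outcome must equal $\Gamma_s\bm'$ with probability one, for every request, every $\bm$ and every $\be\in\mathcal E$.
\end{definition}

The \emph{participants} in a request form the set $P=H$ in the volatile model and $P=H\cup\{s\}$ in the persistent model. In both, $|P|=\kappa+1$. The \emph{partners} of helper $i$ are the $\kappa$ nodes of $P\setminus\{i\}$.

\textbf{Resource accounting.} The \emph{memory} of a scheme is $\frac1n\sum_i\log\dim Q_i$. The \emph{bandwidth} of a request is $\sum_{i\in H}\log D_i$, as in~\cite{dubey}. Dimensions need not be powers of $q$. A classical symbol can be sent as a basis state; we then say that it is sent \emph{in the clear}. The state $\rho$ has to serve one request.

\section{Classical Baseline}
\label{sec:classical}

\begin{definition}[Sketch]\label{def:sketch}
A \emph{sketch} for node $s$ is a matrix $W_s\in\Fq^{h\times\alpha}$ that is injective on $\{\Gamma_s\be:\be\in\mathcal E\}$. The code \emph{has sketches} if every node has one.
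\end{definition}

Given a sketch, helper $i$ computes $y_i=W_sP_i\Gamma_i\bm'\in\Fq^h$. From $\sum_iy_i=W_s\Gamma_s\bm'$, the stale node obtains $W_s\Gamma_s\be$, hence $\Gamma_s\be$, hence its new share. \emph{It is therefore enough to deliver the sum of the $y_i$.} Sending them in the clear costs $kL$ bits. For single-symbol updates this is the protocol of~\cite{nsr}, where it is also proved optimal. For unrestricted updates, optimality is the case $\mu=0$ of Theorem~\ref{thm:main}(a).

\begin{lemma}[Existence of sketches]
The code has sketches if $h=\alpha$, or if updates are single-symbol and $q>\alpha k(\alpha k-1)$.
\end{lemma}

\begin{proof}
If $h=\alpha$, take the identity. Otherwise, for each linearly independent pair $g,g'$ of columns of $\Gamma_s$, the determinant $\det[Wg,Wg']$ is a nonzero quadratic polynomial in the entries of $W\in\Fq^{2\times\alpha}$. The product of these polynomials has degree less than $q$, so it is nonzero at some $W_s$. This $W_s$ is injective on every plane spanned by two columns. Since $\Gamma_s$ has rank $\alpha\ge2$, any two vectors $\Gamma_s\be,\Gamma_s\be'$ lie in one such plane.
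\end{proof}

\begin{remark}[The baseline for $\alpha>2$]
In~\cite{dubey}, the classical bound $\alpha k\log q$ and a quantum bound of half that size are stated for single-symbol updates. For $\alpha>2$ they do not hold in that form, because \cite[Theorem~5]{nsr} achieves $2k\log q$ for every $\alpha$. They are the correct bounds for unrestricted updates, which the protocol of~\cite{dubey} also handles. We do not rely on them.
\end{remark}

\section{Illustrative Example: $(n,k)=(6,3)$}
\label{sec:example}

\subsection{Setup}

Take two interleaved Reed--Solomon codes over $\F_9$, so that $\alpha=2$ and $L=4\log3$. Identify each $y_i\in\F_9^2$ with a pair $(x_i,z_i)$ of vectors in $\F_3^2$. Halving means that each helper sends two qutrits. We begin with the volatile model, where $\kappa=2$.

\subsection{Protocol}

Every two nodes share one qutrit Bell pair, so each node stores five qutrits. A Bell pair lets its two owners deliver two sums over $\F_3$, one through shifts and one through phases (Lemma~\ref{lem:read}). Suppose nodes $1,2,3$ are called, and write $x_i=(a_i,b_i)$. They use the shifts on their three common pairs to deliver
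\[
\sigma_{12}=a_1+(a_2-b_2),\qquad \sigma_{13}=b_1+(b_3-a_3),\qquad \sigma_{23}=b_2+a_3.
\]
Then $x_1+x_2+x_3=(\sigma_{12}+\sigma_{23},\ \sigma_{13}+\sigma_{23})$. The phases deliver $z_1+z_2+z_3$ in the same way.

\subsection{Properties}

\begin{itemize}
\item \textbf{Cost.} Each helper sends two qutrits, whichever request arrives. The memory is $\frac52\log9$, against $10\log9$ for a separate state per helper set.
\item \textbf{Optimality.} By Lemma~\ref{lem:helper}, halving forces each node to have $\Ed\ge\log9$ with every two of the other five. At most two such pairs are disjoint, so ordinary monogamy gives only $\mu\ge2\log9$. Inequality~\eqref{eq:cyc}, applied to the five edges of a pentagon, gives $5\log9\le2\mu$.
\item \textbf{Persistent memory.} Now $\kappa=3$ and $n=2\kappa$, and one $9$-dimensional qudit per node suffices (Lemma~\ref{lem:poly}). Keeping the stale node's register reduces the memory by a factor of $5/2$.
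\end{itemize}

\section{General Achievability}
\label{sec:ach}

Set $(b,c)=(1,1)$ if $n\le2\kappa$, and $(b,c)=(\kappa,n-1)$ otherwise. Thus $\varphi=b/c$. Let $p$ be the characteristic of $\Fq$.

\begin{theorem}[Achievability]\label{thm:ach}
Suppose the code has sketches.
\begin{enumerate}
\item[(i)] Let $r>1$ be a power of $p$, with $r\ge n$ if $n\le2\kappa$. Let $t\ge0$ be an integer with $2bt\log r\le L$. There is a scheme with $\mu=ct\log r$ qubits at each node and bandwidth exactly $\gamma_0(\mu)$ on every request.
\item[(ii)] For every $\mu\ge0$, there is a scheme with at most $\mu$ qubits at each node and bandwidth at most $\gamma_0(\mu)+4k^2\log(2n)$ on every request.
\end{enumerate}
\end{theorem}

We build the schemes from the following unit. A \emph{$(b,c)$-box} over a finite field $\F$ is a state with $c$ qudits of dimension $|\F|$ at each node, with this property: for every request, helpers holding arbitrary vectors in $\F^{2b}$ can deliver their sum without error by sending $b$ qudits each. In the persistent model, the stale node acts as a participant with input zero and keeps its qudits.

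Fix a nontrivial additive character $\chi$ of $\F$, and let $X(x)|a\rangle=|a+x\rangle$ and $Z(z)|a\rangle=\chi(za)|a\rangle$. For vector arguments take tensor products, so that $Z(u)X(v)=\chi(u\cdot v)X(v)Z(u)$. For a linear code $\mathcal C$, let $|\mathcal C\rangle$ be the uniform superposition of its words. The first lemma is the standard CSS readout.

\begin{lemma}[Reading two sums]\label{lem:read}
Suppose $v\in\mathcal C$ and $u\in\mathcal C^\perp$ both have support exactly $P$. Starting from $|\mathcal C\rangle$, apply $X(x_i/u_i)Z(z_i/v_i)$ to qudit $i$ for each $i\in P$. Then a measurement of the qudits in $P$ yields $\sum_ix_i$ and $\sum_iz_i$ with certainty.
\end{lemma}

\begin{proof}
The operators $Z(\lambda u)$ and $X(\lambda v)$, for $\lambda\in\F$, commute, act only on $P$, and fix $|\mathcal C\rangle$. By the commutation rule, the encoded state is a joint eigenvector with eigenvalues $\chi(\lambda\sum_ix_i)$ and $\chi(-\lambda\sum_iz_i)$. These determine both sums.
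\end{proof}

\begin{lemma}[Polynomial state]\label{lem:poly}
If $n\le2\kappa$ and $|\F|\ge n$, there is a $(1,1)$-box over $\F$.
\end{lemma}

\begin{proof}
Choose distinct $\xi_1,\dots,\xi_n\in\F$ and share $|\mathcal C\rangle$, where $\mathcal C=\{(g(\xi_j))_{j\in[n]}:\deg g<\kappa\}$. Given the participants $P$, put
\[
v_j=\prod_{l\notin P}(\xi_j-\xi_l),\qquad u_j=\prod_{l\in P\setminus\{j\}}(\xi_j-\xi_l)^{-1}\qquad(j\in P),
\]
and $u_j=v_j=0$ for $j\notin P$. The vector $v$ evaluates a polynomial of degree $n-\kappa-1<\kappa$, so $v\in\mathcal C$. The sum $\sum_ju_jg(\xi_j)$ is the degree-$\kappa$ coefficient of the polynomial interpolating $g$ at the $\kappa+1$ points indexed by $P$. It vanishes when $\deg g<\kappa$, so $u\in\mathcal C^\perp$. Now apply Lemma~\ref{lem:read}.
\end{proof}

\begin{lemma}[Bell pairs]\label{lem:bell}
Over every finite field there is a $(\kappa,n-1)$-box.
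\end{lemma}

\begin{proof}
Give every two nodes a Bell pair $|\mathcal C\rangle$, with $\mathcal C=\{(a,a):a\in\F\}$. Lemma~\ref{lem:read} applies to each pair with $v=(1,1)$ and $u=(1,-1)$.

Let $\bw_1,\dots,\bw_\kappa$ be the standard basis of $\F^\kappa$ and let $\bw_0$ be their sum. Any $\kappa$ of these $\kappa+1$ vectors form a basis. Label the participants by the integers modulo $\kappa+1$. For each $i$, the vectors $\bw_{i+j}$ with $j\ne i$ then form a basis. Participant $i$ expands its input $(x_i,z_i)\in\F^\kappa\times\F^\kappa$ as
\[
x_i=\sum_{j\ne i}x_{ij}\bw_{i+j},\qquad z_i=\sum_{j\ne i}z_{ij}\bw_{i+j},
\]
and encodes $(x_{ij},z_{ij})$ on its half of the pair shared with $j$. Each helper sends these $\kappa$ qudits. The stale node measures each pair and computes
\[
\sum_{\{i,j\}}(x_{ij}+x_{ji})\,\bw_{i+j}=\sum_ix_i.
\]
It computes $\sum_iz_i$ in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ach}]
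\textbf{Grid points.} As an additive group, $\Fq^h$ is the direct sum of $\F_r^{2bt}$ and an $\F_p$-space of size $2^{L}/r^{2bt}$. The helpers sum the first component of the $y_i$ using $t$ boxes over $\F_r$, and send the second in the clear. Each helper sends
\[
bt\log r+(L-2bt\log r)=L-\varphi\mu
\]
qubits, and this is at least $L/2$. This proves~(i).

\textbf{Rounding.} For~(ii), put $x=\min\{\varphi\mu,L/2\}$, so that $\gamma_0(\mu)=k(L-x)$. Let $r$ be the least power of $p$ with $r\ge n$. Write $x=bt\log r+x'$ with $t$ an integer and $0\le x'<b\log r$. The scheme from~(i) costs $L-x+x'$ per helper. Since $b\le k$, we are done if $x'\le2b\log(2n)$.

Otherwise $r>(2n)^2$. This forces $r=p$, because $p<n$ would give $r<n^2$. The coordinates sent in the clear carry $L-2bt\log p\ge2x'$ bits, and also $2b\log p>2x'$. We can therefore select $\nu\le2b$ of these coordinates with $\nu\log p\ge2x'$. We will sum them with one more box.

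\textbf{The extra box.} Helper $i$ reads the selected coordinates, as elements of $\{0,\dots,p-1\}$, as the base-$kp$ digits of an integer $I_i<(kp)^\nu$. Adding the $I_i$ produces no carries, so $\sum_iI_i$ determines the required sums. By Bertrand's postulate there is a prime $r'$ with $2^{x'/b-1}<r'\le2^{x'/b}$, and then $r'>2n^2$. Put $g=\lfloor r'/k\rfloor\ge r'/(2k)$.

Helper $i$ feeds the $2b$ lowest base-$g$ digits of $I_i$ into a box over $\F_{r'}$, and sends $\lfloor I_i/g^{2b}\rfloor$ in the clear. A sum of $k$ such digits is less than $r'$. Hence the stale node learns each digit sum as an integer and recovers $\sum_iI_i$.

\textbf{Costs.} Since $g^{2b}\le2^{2x'}\le(kp)^\nu$, the quotient takes at most $2(kp)^\nu/g^{2b}$ values. The cost of the selected coordinates changes from $\nu\log p$ to at most
\[
b\log r'+1+\nu\log(kp)-2b\log g\ \le\ \nu\log p-x'+1+3b+4b\log k.
\]
Each helper therefore sends at most $L-x+4b\log(2n)$ qubits. Each node stores $c(t\log r+\log r')\le cx/b\le\mu$ qubits.
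\end{proof}

\section{Converse}
\label{sec:conv}

Let $S$ denote von Neumann entropy. We use strong subadditivity and two of its standard consequences: data processing for conditional mutual information, and \emph{weak monotonicity}, $S(R|B)+S(R|B')\ge0$ for disjoint systems $R,B,B'$. Squashed entanglement~\cite{cw} is
\[
\Esq(A:B)=\inf\tfrac12I(A:B|C)\le\log\dim A,
\]
where the infimum is over extensions of the state to a finite-dimensional system $C$. Define
\[
\Eone(A:B)=\sup\ \bigl[-S(R|BY)\bigr],
\]
where the supremum is over channels from $A$ to $RY$ with $Y$ classical. Devetak and Winter~\cite{dw} proved that
\begin{equation}\label{eq:dw}
\Ed(A:B)_\rho=\lim_{m\to\infty}\tfrac1m\Eone(A:B)_{\rho^{\otimes m}}.
\end{equation}
In particular $\Eone\le\Ed$, since $\Eone$ is superadditive.

\subsection{The Monogamy Inequality}

Fix a state of $AB_1\cdots B_N$ and an extension to $C$, and put $f(U)=I(A:B_U|C)$ for $U\subseteq[N]$. The operation on $A$ that is best for a set $T$ depends on $T$. The next lemma bounds its effect by increments of $f$, which does not.

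\begin{lemma}\label{lem:J}
Fix $T\subseteq[N]$ and a channel from $A$ to $RY$ with $Y$ classical. Put $\eta=-S(R|B_TY)$ and $J(U)=I(R:B_U|YC)$.
\begin{enumerate}
\item[(J1)] If $U'\subseteq U$, then $0\le J(U)-J(U')\le f(U)-f(U')$.
\item[(J2)] If $T\subseteq U$ and $T\cap V=\emptyset$, then $J(U)-J(V)\ge2\eta$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:simple}
2\Eone(A:B_T)\le I(A:B_T|C).
\end{equation}
\end{lemma}

\begin{proof}
By the chain rule, $J(U)-J(U')=I(R:B_{U\setminus U'}|B_{U'}YC)$, which is nonnegative. The chain rule and data processing bound it by
\[
I(RY:B_{U\setminus U'}|B_{U'}C)\le I(A:B_{U\setminus U'}|B_{U'}C)=f(U)-f(U').
\]
This is (J1). For (J2), write
\[
J(U)-J(V)=S(R|B_VYC)-S(R|B_UYC).
\]
Strong subadditivity gives $S(R|B_UYC)\le S(R|B_TY)=-\eta$. For each value of $Y$, apply weak monotonicity to the disjoint systems $B_T$ and $B_VC$. Averaging over $Y$ gives $S(R|B_VYC)\ge\eta$, which proves (J2). Taking $U=T$ and $U'=V=\emptyset$ gives~\eqref{eq:simple}.
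\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ekr}]
Let $U_{j,\ell}=\{j+1,\dots,j+\ell\}$ be the cyclic window of length $\ell$, and set
\[
F(\ell)=\sum_{j=1}^Nf(U_{j,\ell}),\qquad e_j=\Eone(A:B_{U_{j,\kappa}}),\qquad \Sigma=\sum_{j=1}^Ne_j.
\]
We bound $\Sigma$ by the growth of $F$ on each of the ranges $[0,\kappa]$, $[\kappa,N-\kappa]$ and $[N-\kappa,N]$.

\textbf{Step 1: The two end ranges.} By~\eqref{eq:simple}, $2e_j\le f(U_{j,\kappa})$. Next apply (J2) with $T=U_{j,\kappa}$, $U=[N]$ and $V=U_{j+\kappa,N-\kappa}$. Then apply (J1) and take the supremum over channels. This gives $2e_j\le f([N])-f(U_{j+\kappa,N-\kappa})$. Summing over $j$,
\begin{equation}\label{eq:ends}
2\Sigma\le F(\kappa),\qquad 2\Sigma\le F(N)-F(N-\kappa).
\end{equation}

\textbf{Step 2: Sliding a window.} Let $\kappa\le\ell<N-\kappa$. Fix $j$ and a channel, and apply Lemma~\ref{lem:J} with $T=U_{j,\kappa}$. The window $U_{j,\ell}$ contains $T$. The window $U_{j+\kappa,\ell}$ misses $T$, because $\kappa+\ell\le N$. By (J2),
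\[
2\eta\le J(U_{j,\ell})-J(U_{j+\kappa,\ell})=\sum_{i=j}^{j+\kappa-1}\bigl[J(U_{i,\ell})-J(U_{i+1,\ell})\bigr].
\]
Both $U_{i,\ell}$ and $U_{i+1,\ell}$ lie in $U_{i,\ell+1}$. Using the two halves of (J1) in turn,
\[
J(U_{i,\ell})-J(U_{i+1,\ell})\le J(U_{i,\ell+1})-J(U_{i+1,\ell})\le f(U_{i,\ell+1})-f(U_{i+1,\ell}).
\]
The last expression does not involve the channel. Taking the supremum over channels gives
\[
2e_j\le\sum_{i=j}^{j+\kappa-1}\bigl[f(U_{i,\ell+1})-f(U_{i+1,\ell})\bigr].
\]
When we sum over $j$, each $i$ occurs $\kappa$ times. Hence
\begin{equation}\label{eq:mid}
2\Sigma/\kappa\le F(\ell+1)-F(\ell).
\end{equation}

\textbf{Step 3: Adding up.} Add the two inequalities~\eqref{eq:ends} and the $N-2\kappa$ inequalities~\eqref{eq:mid}. The right sides telescope:
\[
2\Sigma\Bigl(2+\frac{N-2\kappa}{\kappa}\Bigr)\le F(N)=N\,I(A:B_{[N]}|C).
\]
That is, $\Sigma\le\frac\kappa2I(A:B_{[N]}|C)$.

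\textbf{Step 4: Regularizing and averaging.} Apply this bound to $m$ copies of the extended state. Its right side is additive, so after dividing by $m$ and using~\eqref{eq:dw} we may replace $\Eone$ by $\Ed$. The infimum over extensions then gives~\eqref{eq:cyc}.

Now order the $N$ systems uniformly at random. Each window becomes a uniformly random $\kappa$-set, so the mean of $\Ed(A:B_T)$ is at most $(\kappa/N)\Esq(A:B_{[N]})$. This is~\eqref{eq:ekr}.

Finally, let $A$ be maximally entangled with $B_1$. Then $\Esq=\log\dim A$, and each term on the left is $\log\dim A$ if its set contains $1$ and zero otherwise. There are $\kappa$ windows and $\binom{N-1}{\kappa-1}$ sets containing $1$, so equality holds.
\end{proof}

\subsection{The Bandwidth Bound}

The next lemma combines the confusion argument of~\cite{nsr} with the dense coding bound of~\cite{hp}.

\begin{lemma}[Cost of one helper]\label{lem:helper}
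In any scheme, let $i$ be a helper in the request $(s,H)$, with partner set $T$. Then
\[
\log D_i\ge L/2\qquad\text{and}\qquad\log D_i\ge L-\Eone(Q_i:Q_T)_\rho.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Confusable files.} For single-symbol updates, let $V$ be the span of two independent columns of $\Gamma_s$. For unrestricted updates, let $V=\Fq^\alpha$. In both cases $|V|=2^L$, and each element of $V$ has the form $\Gamma_s\be-\Gamma_s\be'$ with $\be,\be'\in\mathcal E$. By the MDS property, each $v\in V$ determines a file $\bm_v$ with
\[
\Gamma_s\bm_v=v,\qquad\Gamma_j\bm_v=0\quad(j\in H\setminus\{i\}).
\]
Let $v\ne v'$, and write $v-v'=\Gamma_s\be-\Gamma_s\be'$. The updates $\bm_v-\be\mapsto\bm_v$ and $\bm_{v'}-\be'\mapsto\bm_{v'}$ start from the same stale share. The stale node therefore uses the same measurement for both, and must produce different outputs. So the states that it measures have orthogonal supports.

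\textbf{Step 2: Removing the other helpers' operations.} Let $\sigma_v$ be the state of $M_iQ_T$ after helper $i$ alone has acted, when the updated file is $\bm_v$. The other helpers hold zero for every $v$. The measured state is thus the image of $\sigma_v$ under a channel that does not depend on $v$. A channel cannot make nonorthogonal states orthogonal, so the $\sigma_v$ are pairwise orthogonal. They all have the marginal $\rho_{Q_T}$.

\textbf{Step 3: Entropy.} Let $\bar\sigma$ be the uniform average of the $\sigma_v$. Orthogonality and subadditivity give
\[
L=S(\bar\sigma)-\frac1{|V|}\sum_vS(\sigma_v)\le\log D_i+\frac1{|V|}\sum_v\bigl[-S(M_i|Q_T)_{\sigma_v}\bigr].
\]
Each bracket is at most $\log D_i$ by the Araki--Lieb inequality, and at most $\Eone(Q_i:Q_T)$ by definition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~(b) is Theorem~\ref{thm:ach}. For~(a), choose a request uniformly at random and then a uniformly random helper $i$ in it. The mean bandwidth is $k\,\mathbb E\log D_i$. By symmetry $i$ is uniform on $[n]$, and given $i$, its partner set $T$ is a uniform $\kappa$-subset of the other $N=n-1$ nodes. We claim that
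\begin{equation}\label{eq:avg}
\mathbb E\bigl[\Eone(Q_i:Q_T)\bigm|i\bigr]\le\varphi\,\Esq(Q_i:Q_{[n]\setminus\{i\}})\le\varphi\log\dim Q_i.
\end{equation}
If $n>2\kappa$, then $N\ge2\kappa$ and this follows from~\eqref{eq:ekr}. If $n\le2\kappa$, then $\varphi=1$ and it follows from~\eqref{eq:simple} and $f(T)\le f([N])$. Lemma~\ref{lem:helper} now gives $\mathbb E\log D_i\ge\max\{L/2,\,L-\varphi\mu\}$.
\end{proof}

\begin{corollary}[Memory for exact halving]\label{cor:half}
For single-symbol updates, bandwidth $k\log q$ on every request requires memory at least $\log q$ if $n\le2\kappa$, and at least $\frac{n-1}{\kappa}\log q$ if $n>2\kappa$. For codes with sketches, the first bound is attained when $q\ge n$, and the second when $q$ is a $\kappa$-th power.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:main}(a) with $L=2\log q$. For attainment, use Theorem~\ref{thm:ach}(i) with $t=1$, taking $r=q$ and $r=q^{1/\kappa}$ respectively.
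\end{proof}

\section{Discussion}
\label{sec:disc}

\subsection{Mechanism: Intersecting Families}

Theorem~\ref{thm:ekr} contains the classical Erd\H{o}s--Ko--Rado theorem. Let $\mathcal F$ be an intersecting family of $\kappa$-subsets of $[N]$, with $N\ge2\kappa$. Gottesman~\cite{gottesman} showed that every monotone access structure without two disjoint authorized sets has a quantum secret sharing scheme. Use a scheme in which every $T\in\mathcal F$ is authorized to share one half of a maximally entangled state, and give the other half to $A$. Then $\Ed(A:B_T)\ge\log\dim A$ for each $T\in\mathcal F$, and~\eqref{eq:ekr} yields $|\mathcal F|\le\binom{N-1}{\kappa-1}$.

In this correspondence, a Bell pair is the family of all sets containing one point. The polynomial state is the family of all $\kappa$-sets, which is intersecting exactly when $N<2\kappa$.

\subsection{Comparison with Entanglement-Assisted Repair}

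Exact repair from $k$ helpers is an unrestricted update in the volatile model in which the old share is ignored. Our schemes for unrestricted updates do ignore it. Theorem~\ref{thm:main} therefore also holds for such repair, with $L=\alpha\log q$ and $\kappa=k-1$.

The persistent model has no counterpart in repair, since a failed node's register is gone. It is observed in~\cite{dubey} that entanglement with the stale node cannot improve on halving, and Theorem~\ref{thm:main}(a) confirms this. That entanglement can still reduce the memory. For $n=2k$ and $q$ a large enough $(k-1)$-th power, Corollary~\ref{cor:half} gives $(2k-1)/(k-1)$ qudits per node in the volatile model and one in the persistent model.

\subsection{Scope and Extensions}

\begin{remark}[When multipartite entanglement is needed]
Suppose $\rho$ is a tensor product of bipartite states, so that $Q_i=\bigotimes_{j\ne i}Q_{ij}$. By~\eqref{eq:simple} with $C$ trivial,
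\[
\Eone(Q_i:Q_T)\le\tfrac12I(Q_i:Q_T)\le\sum_{j\in T}\log\dim Q_{ij}.
\]
Averaging over $T$ gives Theorem~\ref{thm:main}(a) with $\kappa/(n-1)$ in place of $\varphi$, for every $n$. For $\kappa+1<n\le2\kappa$, halving with pairwise states therefore needs at least $(n-1)/\kappa$ times the memory $L/2$. For $n>2\kappa$, Bell pairs already meet the general bound at the grid points.
\end{remark}

\begin{remark}[Shared randomness]
By~\eqref{eq:avg}, the converse remains true when the memory of node $i$ is measured by its squashed entanglement with the other nodes. In particular, classical randomness shared by all nodes need not be charged: place a copy of it in the extension $C$.
\end{remark}

\begin{remark}[Errors]
Suppose unrestricted updates may fail with probability at most $\varepsilon$ on each input. In Lemma~\ref{lem:helper}, take the old file to be zero for every $v$. Fano's inequality and the Holevo bound give $S(\bar\sigma)-\frac1{|V|}\sum_vS(\sigma_v)\ge(1-\varepsilon)L-1$. The converse then holds with $(1-\varepsilon)L-1$ in place of $L$. For single-symbol updates, our proof needs zero error.
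\end{remark}

\section{Conclusion}
\label{sec:concl}

When entanglement is stored before the request is known, each qubit of memory per node saves at most $\varphi$ qubits per helper on average, and the saving stops at half the classical cost. For linear MDS codes with sketches, polynomial states and Bell pairs achieve this tradeoff, exactly on a grid and up to an additive term depending only on $n$ and $k$ elsewhere. The constant $\varphi$ is the largest density of an intersecting family of partner sets.

Several questions remain. (1)~Does~\eqref{eq:ekr} hold with two-way distillable entanglement, or squashed entanglement, on the left? (2)~For $N>2\kappa$, which states attain equality? (3)~What is the tradeoff with more than $k$ helpers? (4)~How much memory is needed to serve a sequence of random requests without replenishing the entanglement?

\end{document}
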